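# Minority games in efficient regime: bounded utilities for small populations and exact solution for complete ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game with real histories, payoff $g(x)=\operatorname{sgn}(x)$ and zero initial utilities. Let $P=2^m$, where $m$ is the memory, and let each of $N$ agents draw $S\ge2$ strategies uniformly at random. Boundedness of the utilities was previously obtained for $NS\gg2^P$. We prove that $N\ge C(S)\,m^3P^{3/2}$ suffices: with probability at least $1-e^{-P}$, all utilities stay within $P+\sqrt P$ of zero forever, however ties are broken. For a complete population, in which all $S$-tuples of strategies are equally represented, and for random tie-breaking, we solve the Markov chain of the game for every $m$. Its period is $2P$, and after $(2m+3)P$ steps its law is given exactly by a count of spanning trees. Its number of states is $\lambda^{P+o(P)}$, where $\lambda\in[3/2,2]$ is the growth constant of Eulerian orientations of de Bruijn graphs.

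*Keywords:* Minority game, Markov process, de Bruijn graph, spanning tree, Eulerian orientation

## 1. Introduction

In the minority game (MG) [1], agents repeatedly choose between two actions and try to be on the less crowded side. When the population is large compared with the number $P=2^m$ of histories, the outcome that follows a history tends to be reversed at the next occurrence of that history [2]. The demand then shows patterns of period $2P$, which have been interpreted through walks on the de Bruijn graph [3, 4].

Wawrzyniak and Wiślicki [5] explained these effects through the utilities of strategies. For the steplike payoff and $NS\gg2^P$ they showed that utilities are bounded by $P$, so that the game is a finite Markov chain. They solved this chain for $m=1$ and left open how the number of states depends on $m$. Their later work [6] treats quenched disorder, again for $NS\gg2^P$. Acosta, Caridi, Guala and Marenco [7] proved that the reversal of outcomes is strict when $S=2$ and every possible agent is present. They also computed the probability of its first violation in a sampled population. In ref. [8] they related this dynamics to quasi-periodicity and obtained periodic outcomes for deterministic tie-breaking.

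We improve the result of ref. [5] in two directions.

First, we reduce the required population from $2^P$ to order $m^3P^{3/2}$, adding at most $\sqrt P$ to the bound (Theorem 1). The restoring force per agent can be as small as $P^{-1/2}$, so a union bound that excludes every violation of the reversal rule would need $N$ of order $P^2$. We get below this size by allowing violations and showing that the de Bruijn graph forces their correction before they accumulate.

Second, for complete populations with random tie-breaking we solve the chain for every $m$. We identify its states, period and stationary law, and show that after finitely many steps it remembers only its phase (Theorem 2). We also identify the exponential growth rate of the number of states (Theorem 3).

Theorem 2 uses the last-exit argument of the BEST theorem [9]. Spanning trees are known to describe recurrent states of rotor walks [10] and stationary laws of locally Markov walks [11]. The latter results assume aperiodic local chains. In the MG the local rule has period two, and this produces both an arithmetic constraint on the states and the exact loss of memory.

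## 2. Formal definition of the minority game

Fix $m\ge1$ and $S\ge2$. Let $V=\{-1,1\}^m$ be the set of histories. We write $\nu a$ for the history obtained from $\nu$ by dropping its oldest letter and appending $a$.

A strategy is a map $\alpha:V\to\{-1,1\}$. Each of $N$ agents holds $S$ strategies. At time $t$ the agent applies one of highest utility to the current history $\mu(t)$. The sum of the actions is the demand $A(t)$, and the minority action is $a^*(t)=-\operatorname{sgn}A(t)$. If $A(t)=0$, which requires even $N$, both values $a^*(t)=\pm1$ are allowed. Then

$$\mu(t+1)=\mu(t)a^*(t),\qquad U_\alpha(t+1)=U_\alpha(t)+\alpha(\mu(t))\,a^*(t),$$

with $\mu(0)=\mu_0$ and $U_\alpha(0)=0$.

A *play* is any evolution that obeys these rules, with ties resolved arbitrarily. Under *random tie-breaking*, all ties, including $A(t)=0$, are resolved independently and uniformly.

In a *random population* the $NS$ strategies are independent and uniform. In a *complete population* each of the $2^{PS}$ ordered $S$-tuples is held by the same positive number of agents. This is the case of equal fractions in refs. [5, 6].

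Below, $c$ and $C$ denote positive constants that depend only on $S$.

## 3. The concept of state

Let $v_t(\nu)$ be the sum of $a^*(s)$ over the times $s<t$ with $\mu(s)=\nu$. Then

$$U_\alpha(t)=\alpha\cdot v_t,\qquad \max_\alpha|U_\alpha(t)|=\|v_t\|_1 ,$$

where the maximum is over all $2^P$ strategies. Their utilities determine $v_t$. Hence the state used in ref. [5] is equivalent to the pair $x(t)=(\mu(t),v_t)$.

The de Bruijn graph $G$ has vertex set $V$ and an edge $(\nu,a)$ from $\nu$ to $\nu a$ for each $a=\pm1$. A *flow from $\mu$ to $\mu'$* is an integer function $f$ on the edges whose outflow minus inflow is $\delta_\mu-\delta_{\mu'}$. Negative values are allowed. Put

$$\ell(\nu)=f(\nu,1)+f(\nu,-1),\qquad d(\nu)=f(\nu,1)-f(\nu,-1),\qquad T=\sum_\nu\ell(\nu).$$

The edge counts of any segment of a play form a flow. In that case $T$ is the duration, $\ell$ counts departures, and $d$ is the increment of $v$.

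Let $\chi(\nu)$ be the last letter of $\nu$. Let $M$ be the operator that averages a function over the two predecessors of a vertex. It preserves positivity and sums. The following identity is of the kind used to bound discrepancies of rotor walks [12].

**Lemma 1.** *Every flow from $\mu$ to $\mu'$ satisfies, pointwise on $V$,*

$$\ell=\frac TP+\sum_{k=0}^{m-1}M^k\big(\chi\,Md+\delta_\mu-\delta_{\mu'}\big),\tag{1}$$

$$\Big|\ell-\frac TP\Big|<2+\sum_{k=1}^mM^k|d|.\tag{2}$$

*Conversely, integer functions $\ell\equiv d\pmod 2$ that satisfy (1) come from such a flow, with total $T$.*

*Proof.* Both edges entering $\nu$ carry the letter $\chi(\nu)$, so the inflow is $M\ell+\chi Md$. The flow condition is therefore

$$\ell=M\ell+b,\qquad b=\chi Md+\delta_\mu-\delta_{\mu'}.$$

For $k\le m$, the operator $M^k$ averages over $2^k$ distinct histories. In particular $M^m\ell=T/P$, and iteration gives (1). The bound $0\le M^k\delta_\mu\le2^{-k}$ then gives (2).

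For the converse, $Md(\nu)$ does not depend on the last letter of $\nu$, so $b$ has sum zero. Thus (1) implies $\sum\ell=T$ and $\ell-M\ell=b-M^mb=b$. Take $f(\nu,a)=(\ell(\nu)+a\,d(\nu))/2$. ∎

## 4. Analysis of the game with a random population

We call $|v(\nu)|$ the *height* of $\nu$, and

$$e(v)=\sum_\nu\big(|v(\nu)|-1\big)_+$$

the *excess* of $v$. A step is *outward* if it increases a height that was already positive. Only outward steps increase the excess.

**Theorem 1.** *For each $S\ge2$ there is a constant $C_0$ with the following property. If $N\ge C_0m^3P^{3/2}$, then with probability at least $1-e^{-P}$ a random population satisfies*

$$e(v_t)\le C_0m^3P^2/N\le\sqrt P$$

*for every initial history, every play and every $t$. In particular, for every strategy,*

$$|U_\alpha(t)|\le P+C_0m^3P^2/N\le P+\sqrt P,$$

*and at most $P\,3^P(P+1)^{\sqrt P}$ states can be reached.*

### 4.1. Outward steps are rare

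Consider one random agent with strategies $\alpha^1,\dots,\alpha^S$. For $u\in\mathbb Z^V$, rank them by decreasing $\alpha^s\cdot u$, resolving equalities by index. Call the first two the *leader* and the *runner-up*. Let $\Gamma(u)\ge0$ be the difference of their scores, and put $p_u(r)=\mathcal P[\Gamma(u)\le r]$. In Appendix A we prove that, for $r>0$ and $r'\ge0$,

$$p_u(r')\le C\Big(1+\frac{r'}r\Big)p_u(r),\qquad p_u(r)\ge\frac{c\,r}{r+\|u\|_2}.\tag{3}$$

**Lemma 2.** *Let $k,h$ be positive integers with $kh\le3\sqrt P$. Fix states $(\mu_j,u_j)$, $j=1,\dots,k$, with distinct $\mu_j$, with $e(u_j)\le\sqrt P$ and with $|u_j(\mu_j)|\ge h$. The probability that a random population allows an outward step at all these states is at most $\exp(-c_0Nkh^2/P)$, where $c_0>0$ depends only on $S$.*

*Proof.* Let $a_j=\operatorname{sgn}u_j(\mu_j)$. Let $u_j'$ be $u_j$ with the coordinate $\mu_j$ set to zero. For one agent, rank the strategies according to $u'_j$, and define:

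- $X_j$ as $a_j$ times the action of the leader at $\mu_j$;
- $I_j$ as the indicator that $\Gamma(u_j')\le h$, the leader recommends $-a_j$ at $\mu_j$, and the runner-up recommends $a_j$.

However ties are resolved, the agent's action in the state $(\mu_j,u_j)$ satisfies

$$a_j\cdot(\text{action})\ge X_j+2I_j.\tag{4}$$

Indeed, restoring the coordinate $\mu_j$ adds at least $h$ to every strategy that recommends $a_j$, and subtracts at least $h$ from the others. So if $X_j=1$ or $I_j=1$, every best strategy recommends $a_j$, and both sides of (4) equal $1$. Otherwise the right side is $-1$.

Put $Y=\sum_j(X_j+2I_j)$, so that $|Y|\le k$. An outward step at the $j$-th state requires $a_jA\le0$. If all $k$ steps are allowed, then by (4) the sum of the $N$ independent copies of $Y$ is nonpositive.

Write $p_j=p_{u_j'}(h)$ and $\Lambda=\sum_jp_j$. The entries of the strategies at $\mu_j$ are independent of the scores under $u_j'$. Hence $\mathbb EX_j=0$ and $\mathbb EI_j=p_j/4$. Also $\|u_j'\|_2\le\sqrt P+e(u_j)\le2\sqrt P$. Using (3), we get

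$$\mathbb EY=\Lambda/2,\qquad\Lambda\ge c\,kh/\sqrt P.\tag{5}$$

Next let $i\ne j$, and reverse all $S$ entries at $\mu_i$. This preserves the law of the agent and changes the sign of $X_i$. It moves each score under $u_j'$ by $2|u_j(\mu_i)|$, so it leaves $X_j$ unchanged unless $\Gamma(u_j')\le4|u_j(\mu_i)|$. By (3),

$$|\mathbb EX_iX_j|\le p_{u_j'}\big(4|u_j(\mu_i)|\big)\le Cp_j\big(1+|u_j(\mu_i)|/h\big).$$

We have $\sum_i|u_j(\mu_i)|\le k+\sqrt P$ and $\mathbb E(\sum_jI_j)^2\le k\Lambda/4$. Together with (5) and $kh\le3\sqrt P$, this gives

$$\mathbb EY^2\le C\big(k+\Lambda(k+\sqrt P/h)\big)\le C_1\Lambda\sqrt P/h$$

for some $C_1=C_1(S)\ge1$.

Take $\theta=h/(4C_1\sqrt P)$. Then $|\theta Y|\le1$, so

$$\mathbb Ee^{-\theta Y}\le1-\theta\,\mathbb EY+\theta^2\,\mathbb EY^2\le1-\theta\Lambda/4\le e^{-c_0kh^2/P}.$$

Markov's inequality, applied to the product over the agents, completes the proof. ∎

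### 4.2. Finiteness of the number of states

We now prove Theorem 1. Put

$$B=\frac{6P^2}{c_0N},\qquad D=384\,m^3B,\qquad C_0=\frac{2304}{c_0}.$$

Then $D=C_0m^3P^2/N\le\sqrt P$. Let $h$ range over the numbers $1,2,4,\dots$ not exceeding $2\sqrt P$. There are at most $2m$ of them.

*Short segments.* We first show that the following holds with probability at least $1-e^{-P}$.

> (∗) Take at most $P$ consecutive steps of any play, all made from states of excess at most $\sqrt P$. For every $h$, the outward steps from height at least $h$ occur at fewer than $B/h^2$ distinct histories.

A vector $v$ is determined by its signs and by the positions of its units of excess. So there are at most $P3^P(P+1)^{\sqrt P}$ states of excess at most $\sqrt P$.

A violation of (∗) for a given $h$ is described by such a starting state, a list of $P$ minority actions, and a selection of $k=\lceil B/h^2\rceil$ of the steps. There are at most

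$$P\,3^P(P+1)^{\sqrt P}\,4^P\le e^{4P}$$

descriptions. Each one fixes the $k$ selected states without reference to the population. Since $kh\le B+h\le3\sqrt P$, Lemma 2 bounds its probability by $e^{-6P}$. Thus (∗) fails with probability at most $2m\,e^{-2P}\le e^{-P}$.

*All times.* The rest of the argument is deterministic. Assume (∗), and suppose that in some play the excess first exceeds $D$ at time $T$. Write

$$E=e(v_T),\qquad e_t(\nu)=(|v_t(\nu)|-1)_+,\qquad J_h=\{\nu:h<|v_T(\nu)|\le2h\}.$$

Since $E\le D+1\le2\sqrt P$, the sets $J_h$ cover all histories that contribute to $E$.

Fix $h$, and put $L=48m^2$ and $s=\max(0,T-LhP)$. The interval $[s,T)$ is covered by $Lh$ segments of length at most $P$. By (∗), at most $LB/h$ histories have an outward step from height at least $h$ during this interval.

Let $\nu\in J_h$ have no such step, and let $\ell(\nu)$ be its number of occurrences in $[s,T)$. Read these occurrences backwards from time $T$. A step that ends above height $h$ starts at height at least $h$. It is not outward, so it lowers the height. By induction,

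$$|v_s(\nu)|=|v_T(\nu)|+\ell(\nu).$$

Hence $\ell(\nu)\le e_s(\nu)$. Also $s>0$, because $v_0=0$, and so $T-s=LhP$.

Apply (2) to the segment $[s,T)$, for which $|d|\le2+e_s+e_T$. We obtain

$$e_s(\nu)+\sum_{k=1}^mM^k(e_s+e_T)(\nu)\ge Lh-2m-2\ge Lh/2 .$$

The left side is a nonnegative function on $V$ whose sum is at most $(2m+1)E\le3mE$. So there are at most $6mE/(Lh)$ such histories $\nu$.

Adding the two counts and summing over $h$ gives

$$E\le\sum_h2h|J_h|\le2m\Big(2LB+\frac{12mE}L\Big)=192\,m^3B+\frac E2 .$$

Thus $E\le D$, a contradiction. The bound on the utilities follows from $\|v\|_1\le P+e(v)$, and the states were counted above. ∎

## 5. Analysis of the game with a complete population

### 5.1. Representation as a Markov process

Let $Q$ be the following chain on pairs $(\mu,v)$ with $v\in\{-1,0,1\}^V$. If $v(\mu)=0$, choose $a$ by a fair coin. Otherwise take $a=-v(\mu)$. Then move to $(\mu a,\,v+a\delta_\mu)$.

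A complete population with random tie-breaking follows $Q$ exactly (cf. refs. [5, 7]). Indeed, if $v(\mu)\ne0$, summing (4) with $h=1$ over the agents gives $v(\mu)A\ge Np_1/2>0$. If $v(\mu)=0$, reversing all entries at $\mu$ permutes the agents, preserves utilities and reverses actions. Hence $A$ is symmetric and $a^*$ is fair.

For fixed $m$ and $S$, a random population has the same allowed transitions as $Q$, with probability tending to one as $N\to\infty$. When $v(\mu)\neq0$ this follows from (4) and the law of large numbers. When $v(\mu)=0$, a tie between opposite recommendations has positive probability. Resolving all ties in favour of either sign then gives a mean action of that sign, and the law of large numbers applies again. So the results below on the set of states, irreducibility and period also hold in this limit. The formulas for probabilities concern complete populations only.

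### 5.2. Exact solution for every memory

Let $x=(\mu,v)$. Obtain $G_v$ from $G$ by deleting the edge $(\nu,-v(\nu))$ whenever $v(\nu)\ne0$. Let $\kappa(x)$ be the number of spanning trees of $G_v$ directed towards $\mu$. By the matrix-tree theorem, it is a determinant of order $P-1$. Define

$$w(x)=\big(2-|v(\mu)|\big)\,\kappa(x),\qquad\phi_x=\sum_{k=0}^{m-1}M^k\big(\chi Mv+\delta_{\mu_0}-\delta_\mu\big).$$

For an integer $r$, let $\mathcal X_r$ be the set of pairs $x$ such that

$$\kappa(x)>0\quad\text{and}\quad\frac rP+\phi_x(\nu)-v(\nu)\in2\mathbb Z\ \text{ for all }\nu\in V.\tag{6}$$

This set depends only on $r$ modulo $2P$, and different residues give disjoint sets. Let $\mathcal X$ be their union, and put $t_0=(2m+3)P$.

**Theorem 2.** *For every $m\ge1$, the states that $Q$ can reach from $(\mu_0,0)$ are exactly those of $\mathcal X$. For $x\in\mathcal X_r$ and every $t\ge t_0$,*

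$$Q^t(x,x')=\begin{cases}2^{-P}w(x'),&x'\in\mathcal X_{r+t},\\0,&\text{otherwise.}\end{cases}\tag{7}$$

*On $\mathcal X$ the chain is irreducible, has period $2P$, and has stationary law*

$$\pi(x)=\frac{w(x)}{2P\,2^P}.\tag{8}$$

*The mean return time to $(\mu_0,0)$ is $2P^2$.*

*Proof. Step 1: the constraints are preserved.* Clearly $(\mu_0,0)\in\mathcal X_0$. Suppose the chain goes from $x=(\mu,v)\in\mathcal X_r$ to $x'=(\mu',v')$ in $t\ge0$ steps. By Lemma 1, the numbers of departures are

$$\ell=t/P+\phi_{x'}-\phi_x.\tag{9}$$

They are congruent to $v'-v$ modulo 2. This is the second condition in (6) for $x'$ and $r+t$.

For the first condition it suffices to consider one step, along an edge $(\mu,a)$. A tree of $G_v$ directed towards $\mu$ has no edge out of $\mu$, so it lies in $G_{v'}$. The edge $(\mu,a)$ also lies in $G_{v'}$, because $v'(\mu)\in\{0,a\}$. So every vertex can reach $\mu'$ in $G_{v'}$, and $\kappa(x')>0$. This proves the second line of (7) for all $t\ge0$.

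*Step 2: lists of exits.* Draw all the coins in advance. Each vertex $\nu$ receives the list of letters to be used at its successive departures. The list starts with $-v(\nu)$ if $v(\nu)\ne0$. The rest consists of independent pairs, each equal to $(1,-1)$ or $(-1,1)$ with probability $1/2$.

Let $t\ge t_0$ and $x'\in\mathcal X_{r+t}$, and define $\ell$ by (9). By (6), it is an integer function congruent to $d=v'-v$ modulo 2. By Lemma 1, $\ell$ and $d$ come from a flow $f$ from $\mu$ to $\mu'$ with total $t$, and

$$\ell>t/P-2-2m\ge1.$$

Let $\rho(\nu)$ be entry number $\ell(\nu)$ of the list at $\nu$. Since $\ell(\nu)\ge2$ is deterministic, the $\rho(\nu)$ are $P$ independent fair signs.

By parity, the first $\ell(\nu)$ entries have sum $-v(\nu)$ if $v'(\nu)=0$, and sum $\rho(\nu)-v(\nu)$ otherwise. So their sum equals $d(\nu)$ exactly when $(\nu,\rho(\nu))$ is an edge of $G_{v'}$.

*Step 3: last exits.* We claim that $x(t)=x'$ if and only if both of the following hold:

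(i) all the edges $(\nu,\rho(\nu))$ lie in $G_{v'}$;

(ii) those with $\nu\ne\mu'$ form a tree directed towards $\mu'$.

Suppose $x(t)=x'$. By (9), exactly $\ell(\nu)$ entries have been used at each $\nu$, which gives (i). The last exit from $\nu\ne\mu'$ leads either to $\mu'$ or to a vertex whose last exit comes later. This gives (ii).

Conversely, assume (i) and (ii). Cut each list after $\ell(\nu)$ entries. By (i), the retained entries have edge counts $f$. Run the chain until it stands at a vertex $\eta$ whose retained list is exhausted. The unused entries form a nonnegative flow from $\eta$ to $\mu'$ with no outflow at $\eta$. Hence $\eta=\mu'$, and this flow has equal inflow and outflow at every vertex.

If some vertex had an unused entry, its last entry would be unused. Its parent in the tree would then have positive inflow, and hence an unused entry too. Following the tree, we would find an unused entry at $\mu'$, which is impossible. So all $t$ entries are used, and $x(t)=x'$.

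Exactly $w(x')$ choices of $\rho$ satisfy (i) and (ii). This proves (7).

*Step 4: consequences.* By Step 1, the sets $\mathcal X_r$ are nonempty and are visited in cyclic order. By (7), every state of $\mathcal X$ can be reached from every other, the period is $2P$, and each $\mathcal X_r$ has total weight $2^P$. Averaging (7) over a period gives (8).

Since $M^m$ is the projection onto constants, the Laplacian $2(I-M)$ has eigenvalue $0$ once and eigenvalue $2$ with multiplicity $P-1$. Its rows and columns sum to zero, so the matrix-tree theorem gives $\kappa(\mu_0,0)=2^{P-1}/P$. Thus $\pi(\mu_0,0)=1/(2P^2)$, and the mean return time is the reciprocal. ∎

For $m=1$ there are twelve pairs with $\kappa>0$. Four have weight 2 and eight have weight 1. The total is $16=2P\,2^P$, so all twelve belong to $\mathcal X$. We recover the probabilities $1/8$ and $1/16$ found in ref. [5].

### 5.3. Periodicity of the demand

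For a complete population with random tie-breaking, put

$$\bar A_r=2^{-P}\sum_{x\in\mathcal X_r}w(x)\,\mathbb E[A\mid x].$$

Let $t\ge t_0$ and $\tau>t_0$. Conditioning on the play up to time $t+1$ and applying (7), we find $\mathbb E[A(t)A(t+\tau)]=\bar A_t\bar A_{t+\tau}$. The long-time average of this expectation is therefore

$$R(\tau)=\frac1{2P}\sum_{r=0}^{2P-1}\bar A_r\bar A_{r+\tau}\qquad(\tau>t_0).$$

So, for every $m$, the autocorrelation satisfies $R(\tau+2P)=R(\tau)$ exactly at these lags. By the Cauchy–Schwarz inequality, its maximum over them is attained at every multiple of $2\cdot2^m$.

### 5.4. The number of states

Let $K_m=|\mathcal X|$, for any choice of $\mu_0$. A set of edges of $G$ is *balanced* at a vertex if it contains equally many edges entering and leaving that vertex. Let $\varepsilon_m$ be the number of sets that are balanced everywhere. Reversing the edges of such a set identifies it with an Eulerian orientation of the undirected de Bruijn graph, where a loop has two orientations.

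**Theorem 3.** *For every $m$ and every initial history,*

$$(3/2)^P\le\tfrac12\varepsilon_m\le K_m\le2P\,2^P .$$

*As $m\to\infty$, uniformly in the initial history,*

$$\ln K_m=\ln\varepsilon_m+O\Big(\frac{P\ln m}m\Big).$$

*The limit $\lambda=\lim K_m^{1/P}=\lim\varepsilon_m^{1/P}$ exists and lies in $[3/2,2]$.*

The bound $K_m\le2P\,2^P$ follows from (8), since $w\ge1$ on $\mathcal X$. The other assertions are proved in Appendix B.

## 6. Conclusions

For the steplike payoff and zero initial utilities, bounded utilities do not require that the agents cover the strategy space. A random population of order $m^32^{3m/2}$ is enough with high probability, although for large $m$ it holds a vanishing fraction of the $2^{2^m}$ strategies. We have not shown that the exponent $3/2$ is optimal.

For complete populations with random tie-breaking, formula (7) solves the game for every memory. The number of states grows doubly exponentially in $m$, with growth constant $\lambda$, for which we have no closed form. The proportional payoff is not covered by our proofs.

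## Appendix A. The gap between the two best strategies

We prove (3). The scores $\alpha^s\cdot u$ are independent and have a common distribution function $F$. For an interval $\Delta=(a,b]$, let $q(\Delta)$ be the probability that the two largest scores both lie in $\Delta$. Put

$$y=F(b)-F(a),\qquad\psi(\Delta)=F(b)^{S/2}-F(a)^{S/2}.$$

Then

$$y^2F(b)^{S-2}\le q(\Delta)\le\binom S2y^2F(b)^{S-2},\qquad yF(b)^{S/2-1}\le\psi(\Delta)\le\frac S2\,yF(b)^{S/2-1}.$$

It follows that $4S^{-2}\psi^2\le q\le\frac12S^2\psi^2$. Taking $\Delta_j=(jr,(j+1)r]$ for $j\in\mathbb Z$, we get

$$p_u(r)\ge\sum_jq(\Delta_j)\ge4S^{-2}\sum_j\psi(\Delta_j)^2 .$$

Let $k$ be a positive integer. If $\Gamma(u)\le kr$, the two largest scores lie together in one of the intervals $(ikr,(i+2)kr]$. Each of these consists of $2k$ intervals $\Delta_j$, and each $\Delta_j$ is used twice. Since $\psi$ is additive, the Cauchy–Schwarz inequality gives

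$$p_u(kr)\le\tfrac12S^2\cdot4k\sum_j\psi(\Delta_j)^2\le\tfrac12S^4k\,p_u(r).$$

The choice $k=\lfloor r'/r\rfloor+1$ proves the first inequality in (3).

By Chebyshev's inequality, with probability at least $1/2$ all $S$ scores have modulus at most $\sqrt{2S}\,\|u\|_2$. So $p_u(r')\ge1/2$ for $r'=2\sqrt{2S}\,\|u\|_2$. The second inequality in (3) now follows from the first. ∎

## Appendix B. Counting the states

**Almost balanced sets.** For $W\subset V$, let $\varepsilon(W)$ count the edge sets that are balanced outside $W$. Equivalently, it counts orientations with two incoming and two outgoing half-edges at every vertex outside $W$.

We use the standard circuit-partition count (cf. ref. [13]). The four half-edges at a vertex can be paired in three ways. If two are incoming and two are outgoing, exactly two pairings match incoming with outgoing half-edges. Otherwise none does.

A choice $\Pi$ of pairings outside $W$ splits the edges into $z(\Pi)$ open or closed trails, each with two consistent orientations. Double counting gives

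$$\varepsilon(W)=2^{|W|-P}\sum_\Pi2^{z(\Pi)}.$$

For $W=\emptyset$ this yields $\varepsilon_m\ge2(3/2)^P$. Adding fixed pairings at the vertices of $W$ lowers $z$ by at most $2|W|$, so

$$\varepsilon(W)\le8^{|W|}\varepsilon_m.\tag{10}$$

**Lower bound.** Let $H$ be balanced everywhere. Its complement $H^c$ is balanced too. Call the connected components of the edge sets $H$ and $H^c$ *pieces*. Each piece is balanced, hence strongly connected.

Join two pieces if they share a vertex. This defines a connected bipartite graph. Choose a root piece containing $\mu_0$, and put $f=-j$ on the edges of every piece at distance $j$ from the root.

The function $f$ is a flow from $\mu_0$ to $\mu_0$, and its difference function satisfies $|d|\le1$. By Lemma 1, the pair $x=(\mu_0,d)$ satisfies the second condition in (6), with $r=\sum f$.

At each vertex, $G_d$ retains the outgoing edges with the largest value of $f$. Starting from any vertex, take the piece through it with the least distance $j$. If $j\ge1$, follow a directed path in this piece until it first meets a piece at distance $j-1$. All edges used lie in $G_d$. Repeating this, we reach the root piece and then $\mu_0$. Hence $\kappa(x)>0$ and $x\in\mathcal X$.

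By (1), the state $x$ determines $f$ up to an additive constant. By bipartiteness, the parity of $f$ determines the unordered pair $\{H,H^c\}$. Thus $K_m\ge\varepsilon_m/2$.

**Upper bound.** For $x=(\mu,v)\in\mathcal X$, take the flow $f$ of a play that leads from $(\mu_0,0)$ to $x$, and subtract its minimum. The resulting flow still determines $x$. By (2), it satisfies $0\le f\le m+2$.

At each vertex, subtract the sum of $f^2$ over outgoing edges from the sum of $f^2$ over incoming edges. These differences add up to zero. At $\mu_0$ and $\mu$ they are at least $-2(m+2)^2$.

At any other vertex, the incoming and outgoing pairs of values have the same sum, and the outgoing values differ by at most one. So the difference is a nonnegative integer, and it vanishes only if the two unordered pairs coincide. Therefore the pairs coincide outside a set $W$ of at most $b=4(m+2)^2+2$ vertices.

The set $H$ of edges with odd $f$ is then balanced outside $W$. At each vertex outside $W$, match incoming with outgoing edges by a fixed rule that respects membership in $H$. The values at such a vertex lie among two consecutive integers, so matched edges have equal values. Thus $f$ is constant along each trail of a decomposition determined by $W$ and $H$.

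There are at most $2b$ open trails. Since $G$ has $2^j$ closed walks of length $j$, at most $2\sqrt P$ closed trails have length at most $m/2$. At most $4P/m$ closed trails are longer. Choosing $W$, then $H$, then the values on the trails, we obtain from (10)

$$K_m\le(P+1)^b\,8^b\,\varepsilon_m\,(m+3)^{2b+2\sqrt P+4P/m}=\varepsilon_m\,e^{O(P\ln m/m)}.$$

**Existence of the limit.** We use two published results.

- The de Bruijn graphs converge in the Benjamini–Schramm sense to a Cayley graph of the lamplighter group [14].
- Along any Benjamini–Schramm convergent sequence of Eulerian graphs of bounded degree, the logarithm of the number of Eulerian orientations, divided by the number of vertices, converges [15].

The undirected de Bruijn graph has two loops and one double edge. Subdividing them with five new vertices makes it simple, and changes neither $\varepsilon_m$ nor the local limit. Hence $P^{-1}\ln\varepsilon_m$ converges, which completes the proof of Theorem 3. ∎
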